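# A Dimension-Free Error Bound for Random Semidefinite Programs with Sparse Orthonormal Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite programming (SDP) problems of order $n$ whose $m$ constraints come from a sparse orthonormal system, such as the matrix entries, with $2m/n^2$ bounded away from $0$ and $1$. Choose an instance uniformly among those whose primal solution and dual slack have spectral norm at most one. We prove that, with probability at least $1-e^{-cn}$, its optimality system satisfies an error bound on the whole spectral unit ball, with a constant independent of $n$. The boundary point method, with eigenvalues clipped to $[-1,1]$, then reaches relative accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ eigenvalue decompositions. At the solution, the Newton matrix of the Newton-CG augmented Lagrangian method with penalty $\sigma\ge1$ has condition number $O(\sigma)$. We also prove a smoothed version of the error bound for suitably scaled problems with entrywise inequalities or $\ell_1$ terms. It applies when the perturbed primal solution and dual slack have spectral norm at most one and trace of order $n$. The constraint matrices are never perturbed. The proof uses the fact that, given the solution, the active set has a determinantal law.

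**Keywords:** Semidefinite programming, Augmented Lagrangian, Error bound, Constraint nondegeneracy, Determinantal process.

## 1 Introduction

Write $\mathcal S^n$ for the real symmetric matrices of order $n$, and let $N=n(n+1)/2$. We consider the pair

$$(P)\ \ \max\{\langle C,X\rangle\mid \mathcal A(X)=b,\ X\succeq0\},\qquad (D)\ \ \min\{b^{\rm T}y\mid S=\mathcal A^*y-C\succeq0\}$$

when the constraints are sparse and their number $m$ is proportional to $N$. The input then consists of $O(n^2)$ numbers, whereas an interior-point method works with a dense $m\times m$ matrix. The best worst-case operation count for high accuracy known to us is $n^{9/2+o(1)}$; see [13] and [24, Table 2].

Augmented Lagrangian methods do far better in practice. Two leading examples are the boundary point method [18, 21] and the Newton-CG augmented Lagrangian (NCGAL) method of Zhao, Sun and Toh [28]. On the random sparse problems in [28, Table 2], the boundary point method takes between 135 and 244 iterations, with no upward trend as $n$ goes from 300 to 800. The authors of [28] found its efficiency surprising. Their theory ties the speed of NCGAL to two constants: a Lipschitz modulus of the solution mapping, and the condition number of a generalized Hessian. Constraint nondegeneracy makes both finite. To explain success on large problems, one needs to know that they do not grow with $n$.

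Nondegeneracy is generic [1] and equivalent to strong regularity [5]. Local linear convergence of splitting methods is known under nondegeneracy, strict complementarity or error bound assumptions [8, 12, 15, 16], with constants that depend on the instance. There are also results on the rank and the feasibility condition number for dense Gaussian constraints [2, 3], and on exact feasibility testing when all coefficients are perturbed [26]. Low rank problems are studied in [9], and random problems with $n$ diagonal constraints in [10]. None of these works gives a dimension-free rate for $\Theta(n^2)$ sparse constraints.

In this paper we prove such a rate for sparse orthonormal constraints, in two models.

The first model is the uniform distribution on all instances of $(P)$ with $m$ constraints from the system and with $\|X\|_2,\|S\|_2\le1$ at the solution. We assume only that $m/N$ stays away from $0$ and $1$. All but an exponentially small fraction of these instances satisfy an error bound with a constant independent of $n$ (Theorem 5.1). A clipped boundary point method solves them in $O(n^3\log(1/\varepsilon))$ operations and $O(n^2)$ storage (Theorem 5.2), and both constants of [28] are bounded independently of $n$ (Proposition 5.3). We assume neither an eigenvalue gap nor anything about the rank.

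The second model is a smoothed one in the sense of [25]. It starts from a suitably scaled problem with entrywise piecewise linear terms, for instance a doubly nonnegative program. Gaussian noise of fixed relative size is added to the bounds and costs only. We obtain the same error bound, apart from an exponentially unlikely event, whenever the perturbed $X$ and $S$ have spectral norm at most one and trace of order $n$. This restriction excludes low rank solutions, on which the boundary point method is reported to be slow [28, Section 6.4].

Sparsity is the main difficulty. There are only $O(n^2)$ random numbers, and the solution depends on all of them. Moreover, both $\ker\mathcal A$ and its orthogonal complement contain matrices of bounded rank, so no restricted isometry property holds. We therefore reverse the order of sampling. Given the solution, the active set has a determinantal law, governed by the same Jacobian of the projection onto $\mathcal S^n_+$ that defines the Newton matrix in [28]. This law excludes nearly degenerate directions of small nuclear norm. It also shows that any other nearly degenerate direction confines an eigenspace of the solution to a very thin subset of the Grassmannian.

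Section 2 defines the models and proves a lemma on determinantal laws. Section 3 describes the distribution of the solution, and Section 4 proves a uniform version of constraint nondegeneracy. Section 5 contains the error bound and its algorithmic consequences. Section 6 concludes.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\|\cdot\|_*$ for the nuclear norm. The orthogonal projector onto a subspace $\mathcal V$ is $P_{\mathcal V}$. Fix $\tau\in(0,1)$. The letters $c,K$ denote positive constants that depend only on $\tau$ and may change from line to line. Throughout, $n$ is large in terms of all fixed parameters.

**Assumption 1.** The matrices $A_1,\dots,A_N$ form an orthonormal basis of $\mathcal S^n$. Each is diagonal or has at most $1/\tau$ nonzero entries.

The standard basis qualifies, and a trace constraint is allowed. Put $H_e=\langle A_e,H\rangle$. Operators on $\mathcal S^n$ are identified with their matrices in this basis, and $P_E$ is the projector onto $\operatorname{span}\{A_e:e\in E\}$. We consider

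$$\min\Big\{f(X):=\sum_e f_e(X_e)\ \Big|\ X\succeq0\Big\},\tag{1}$$

where each $f_e$ is closed, proper, convex and piecewise linear. The graph of $\partial f_e$ is a staircase of horizontal and vertical segments, possibly unbounded. Problem $(P)$ with $\mathcal A(X)=(X_e)_{e\in E}$ is obtained by taking for $f_e$ the indicator of $\{b_e\}$ if $e\in E$, and $f_e(x)=-C_ex$ otherwise.

The Karush-Kuhn-Tucker (KKT) pairs of (1) are defined by $S\in\partial f(X)$ and $0\preceq X\perp S\succeq0$. They form a convex set. Let $Z_+$ be the projection of $Z$ onto $\mathcal S^n_+$, and let $Z_-=Z_+-Z$. The KKT pairs are exactly the pairs $(Z_+,Z_-)$ for which

$$R(Z):=Z_+-\operatorname{prox}_f(Z_++Z_-)$$

vanishes. We call such a $Z$ a *solution*, and write $X=Z_+$ and $S=Z_-$. Its *active set* $E$ consists of the indices $e$ for which $(X_e,S_e)$ lies on a vertical segment. Put

$$\mathbb B=\{Z\in\mathcal S^n:\|Z\|_2\le1\},\qquad \mathbb B_\tau=\{Z\in\mathbb B:\operatorname{tr}Z_+\ge\tau n,\ \operatorname{tr}Z_-\ge\tau n\}.$$

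At a nonsingular $Z=U\operatorname{diag}(\lambda)U^{\rm T}$, the derivative $W=W(Z)$ of $Z\mapsto Z_+$ is

$$WH=U(\Omega\circ U^{\rm T}HU)U^{\rm T},\qquad \Omega_{ij}=\frac{\max(\lambda_i,0)+\max(\lambda_j,0)}{|\lambda_i|+|\lambda_j|}.\tag{2}$$

In particular, $0\preceq W\preceq I$.

### 2.1 The two models

**Model U.** Fix an integer $m\in[\tau N,(1-\tau)N]$. Up to a constant in the objective, an instance of $(P)$ is a set $E$ of size $m$ together with a vector $D=((b_e)_{e\in E},(C_e)_{e\notin E})\in\mathbb R^N$. We choose $(E,D)$ uniformly, for counting measure times Lebesgue measure, from the compact set of instances that have a solution in $\mathbb B$.

Every instance with a KKT pair has a positive multiple in this set.

**Model G.** Let $g_1,\dots,g_N$ be closed proper convex piecewise linear functions, either deterministic or independent and random. Let $\Gamma_e$ be the graph of $\partial g_e$. We assume the following.

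* Every maximal segment of $\Gamma_e$ has length at least $\tau/\sqrt n$.
* For all but $n$ indices $e$ there is a number $d_e$, with $\sum d_e^2\le n/\tau$, such that $\Gamma_e$ has a vertical segment within distance $d_e$ of the origin with probability at least $\tau$. The same holds for horizontal segments.

Fix $h$ with $\tau\le h\sqrt n\le1/\tau$. We take $f_e(x)=g_e(x-u_e)+v_ex$, where the $u_e,v_e$ are independent $N(0,h^2)$ variables, independent of the $g_e$.

For example, let $\widehat X$ and $C$ be arbitrary with $\|\widehat X\|^2+\|C\|^2\le n/\tau$. The unperturbed problem may then be any of the following.

1. Maximize $\langle C,X\rangle$ over $X\succeq0$ with prescribed diagonal or trace and with $X_{ij}\ge\widehat X_{ij}$ for $i\ne j$.
2. Minimize $\sum_e C_e|X_e-\widehat X_e|$ over $X\succeq0$ with prescribed diagonal, where $C_e\ge\tau/\sqrt n$. This is the correlation problem of [28, Section 6.2].
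3. Solve $(P)$ with $b_e=\widehat X_e$, where each index belongs to $E$ independently with a probability in $[\tau,1-\tau]$.

### 2.2 Determinantal laws

Let $0\preceq W\preceq I$ and $\Xi=(W-W^2)^{1/2}$. For nonnegative diagonal matrices $p,q$ of order $N$, define

$$J(p,q)=pW+q(I-W),\qquad L(p,q)=W+\Xi J(p,q)^{-1}(p-q)\Xi,$$

the latter when the inverse exists. Write $J_E,L_E$ when $(p,q)=(P_E,P_{E^c})$. Since $J_E=(P_E-P_{E^c})(W-P_{E^c})$, we have $\|J_E\|_2\le1$.

If $0\prec W\prec I$ and $\Theta=W(I-W)^{-1}$, then $\det J_E=\det\Theta_{EE}\det(I-W)>0$. By continuity, $0\le\det J_E\le1$ in general. Expansion by rows gives

$$\det J(p,q)=\sum_E\ \prod_{e\in E}p_e\prod_{e\notin E}q_e\ \det J_E.\tag{3}$$

When this sum is positive, its normalized terms define a law $\mathbb P_{p,q}$ on sets $E$, which is determinantal in the sense of [17]. Part (i) below is a version of known expectation and martingale identities [4, 7].

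**Lemma 2.1.** *Let $E$ have law $\mathbb P_{p,q}$. Suppose that $1/\nu\le p_e/q_e\le\nu$ for all but $k$ indices.*

*(i) We have $0\preceq L\preceq I$ wherever $L$ is defined. The martingale $\mathbb E[L_E\mid E\cap\{1,\dots,j\}]$, $0\le j\le N$, starts at $L(p,q)$, and its increments have nuclear norm at most $2$.*

*(ii) If $\langle H,WH\rangle\ge\beta\|H\|^2$ on a subspace $\mathcal R$, where $\beta>0$, then $\operatorname{tr}(P_{\mathcal R}L(p,q))\ge\beta(\dim\mathcal R-k)/\nu$.*

*(iii) If $W_{ee}\ge\beta>0$ for all $e\in T$, then $\mathbb E\exp(-|E\cap T|)\le\exp\big(-\beta(\beta|T|/2-3k)/(4\nu^2)\big)$.*

*Proof.* Suppose first that $0\prec W\prec I$ and $p,q\succ0$, and put $d=pq^{-1}$. The identities $J=(p\Theta+q)(I-W)$ and $(p-q)(I-W)=p-J$ give

$$L=\Theta^{1/2}(d^{-1}+\Theta)^{-1}\Theta^{1/2}.$$

Hence $0\preceq L\preceq I$. Truncate the entries of $d$ to $[1/\nu,\nu]$, obtaining $d'$. This changes $L$ by rank at most $k$, and the new matrix dominates $W/\nu$. Part (ii) follows.

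Let $\Upsilon=d^{1/2}(d+\Theta^{-1})^{-1}d^{1/2}$, so that $0\preceq\Upsilon\preceq I$. By (3),

$$\mathbb E\exp(-|E\cap T|)=\det\big(I-(1-e^{-1})\Upsilon_{TT}\big)\le\exp(-\tfrac12\operatorname{tr}\Upsilon_{TT}).$$

Truncation changes $\Upsilon$ by rank at most $3k$, and the new matrix dominates $\nu^{-1}d'^{1/2}Wd'^{1/2}$. At least $\beta|T|/2$ eigenvalues of $W_{TT}$ are at least $\beta/2$. Therefore at least $\beta|T|/2-3k$ eigenvalues of $\Upsilon_{TT}$ are at least $\beta/(2\nu^2)$. This proves (iii). All these inequalities extend to the general case by continuity.

Finally, the polynomial

$$(\det J)L=(\det J)W+\Xi\operatorname{adj}(J)(p-q)\Xi$$

is linear in each pair $(p_e,q_e)$. Indeed, column $e$ of the adjugate does not involve row $e$ of $J$, and the other columns are linear in that row. The polynomial vanishes where $\det J=0$, because $L$ is bounded. Expanding it as in (3) gives $\mathbb EL_E=L(p,q)$.

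Conditioning on $e\in E$ or on $e\notin E$ amounts to setting $q_e=0$ or $p_e=0$. This changes each of $J^{-1}$ and $p-q$ by rank at most one. So each increment has rank at most two and operator norm at most one. $\square$

## 3 The Distribution of the Solution

Let $\mu$ be the uniform probability measure on $\mathbb B$. Under $\mu$, the eigenvectors are Haar distributed, and the eigenvalues have density proportional to $\Delta(\lambda)=\prod_{i<j}|\lambda_i-\lambda_j|$ on $[-1,1]^n$. The mean of $\log|x-y|$ over $x$ in an interval of length at least $1/2$ is bounded below uniformly in $y$. By Jensen's inequality, the integral of $\Delta$ over a product of such subintervals of $[-1,1]$ therefore lies between $K^{-N}$ and $K^N$.

### 3.1 The joint density

**Proposition 3.1.** *In both models there is almost surely at most one solution $Z$. If it exists, then almost surely $Z$ and $J_E$ are nonsingular, where $W=W(Z)$. On $\mathbb B$,*

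$$\mathbb P(E,dZ)\le K^N\det J_E\ \mu(dZ).\tag{4}$$

*In Model U, the density of $(E,Z)$ is proportional to $\det J_E$ on $\{|E|=m\}\times\mathbb B$. In Model G, it is the term indexed by $E$ in (3), with the weights (6) below.*

*Proof.* We use the area formula [11]: for a Lipschitz map $\Psi:\mathbb R^d\to\mathbb R^d$ and a measurable $\phi\ge0$,

$$\int\phi\,|\det\Psi'|=\int\sum_{z\in\Psi^{-1}(w)}\phi(z)\,dw.$$

It implies that almost every fibre is countable, avoids any given null set, and avoids the set where $\det\Psi'=0$. Since the KKT pairs form a convex set, countability gives uniqueness.

In Model G, condition on the staircases and parametrize $\Gamma_e$ as $(\bar X_e(t_e),\bar S_e(t_e))$ with $\bar X_e+\bar S_e=t_e$. Solutions correspond to the fibre over $(u,v)$ of

$$\Psi(Z,t)=(Z_+-\bar X(t),\ Z_--\bar S(t)),\qquad \Psi'=\begin{bmatrix}W&-P_{E^c}\\ W-I&-P_E\end{bmatrix}.$$

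Here $E$ is determined by $t$, and $|\det\Psi'|=\det J_E$. Let $\gamma$ be the density of $N(0,h^2I_2)$. Then $(Z,t)$ has the subprobability density

$$\varrho(Z,t)=\det J_E\prod_e\gamma\big(X_e-\bar X_e(t_e),\,S_e-\bar S_e(t_e)\big).\tag{5}$$

Integrating over $t$ and over the staircases gives the stated density, with

$$p_e=\mathbb E\int_{\text{vertical part of }\Gamma_e}\gamma\big(X_e-\bar X_e(t_e),\,S_e-\bar S_e(t_e)\big)\,dt_e\tag{6}$$

and with $q_e$ defined likewise from the horizontal part. The integrand is at most

$$(2\pi h^2)^{-1}\exp\big(-(X_e+S_e-t_e)^2/(4h^2)\big),\tag{7}$$

so $p_e,q_e\le K\sqrt n$. The set $\mathbb B$ lies in a Euclidean ball of radius $\sqrt n$, so its volume is at most $(K/\sqrt n)^N$. This proves (4).

In Model U, use the map $Z\mapsto D=P_EZ_+-P_{E^c}Z_-$, whose derivative is $J_E$. It remains to bound the normalizing constant. By (3), $\pi(\lambda):=\sum_{|E|=m}\det J_E$ is the probability that independent Bernoulli variables with means $\Omega_{ij}$, $i\le j$, sum to $m$. Write $\overline r=r(r+1)/2$, and take the largest $r$ with $\overline r\le m$. Then $m-\overline r\le r\le r(n-r)$, so $\pi\ge3^{-N}$ on $[\frac12,1]^r\times[-1,-\frac12]^{n-r}$. Hence $\int\pi\,d\mu\ge K^{-N}$. $\square$

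**Remark 1.** Solutions in $\mathbb B_\tau$ can be typical in Model G. Take the standard basis and $h=\tau/\sqrt n$. Let $g_e$ interpolate $\frac12(x-\widehat X_e)^2$ on a uniformly shifted grid of mesh $h$. Then $p_e=q_e$ is the density, at $Z_e-\widehat X_e$, of the sum of a uniform variable on $[-h/2,h/2]$ and an independent $N(0,2h^2)$ variable. By (3), $Z$ equals $\widehat X$ plus independent noise with this law. If $\tau$ is small and the eigenvalues of $\widehat X$ are evenly divided between $\pm\frac12$, then $Z\in\mathbb B_\tau$ with probability tending to one.

Call an index $e$ *$\theta$-marginal* if $(X_e,S_e)$ is within arc length $\theta/\sqrt n$ of a corner of the graph of $\partial f_e$. Model U has no such indices.

**Lemma 3.2.** *For each $\zeta\in(0,1)$ there is $\theta>0$ such that, except with probability $e^{-N}$, a solution in $\mathbb B$ has the following properties.*

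*(i) At most $\zeta n$ eigenvalues of $Z$ lie in $[-\theta,\theta]$.*

*(ii) At most $\zeta N$ singular values of $J_E$ are smaller than $\theta$.*

*(iii) At most $\zeta N$ indices are $\theta$-marginal.*

*Proof.* If (i) fails, then $\Delta(\lambda)\le K^N\theta^{\zeta n(\zeta n-1)/2}$. If (ii) fails, then $\det J_E\le\theta^{\zeta N}$. In both cases we apply (4) and sum over $E$.

Corners are $\tau/\sqrt n$ apart, so the integral of (7) over marginal positions is at most $K\theta\sqrt n$. By (5) and a union bound over index sets, (iii) fails with probability at most $K^N\theta^{\zeta N}$. Now take $\theta$ small. $\square$

### 3.2 The conditional law of the active set

We first show that in Model U the rank stays well inside Pataki's range [19].

**Lemma 3.3.** *In Model U, with probability at least $1-e^{-cN}$, we have $Z\in\mathbb B_c$, and $r=\operatorname{rank}X$ satisfies*

$$m-\overline r\ge cn^2,\qquad N-m-\overline{n-r}\ge cn^2.\tag{8}$$

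*Proof.* The eigenvalues have density proportional to $\Delta\pi$. Where $\pi>0$, the left sides of (8) are nonnegative, so $r\ge\tau n/2$ and $n-r\ge\tau n/2$. Apply Lemma 3.2 with $\zeta=\tau/8$, and restrict to the event in its part (i). Then $Z\in\mathbb B_c$.

Let $\epsilon>0$ be small and $k=\lceil\epsilon n\rceil$. We bound the probability that $j_0:=m-\overline r\le\epsilon n^2$. At the cost of a factor $2^n$, assume that $\lambda=(a,\lambda')$ with $a\in(0,1]^k$. We compare $\lambda$ with $(a',\lambda')$, where $a'\in[-1,-\frac12]^k$.

Consider the Bernoulli variables attached to pairs of entries of $\lambda'$ with opposite signs. Let $\rho_j$ be the probability that they sum to $j$. It is proportional to the $j$th elementary symmetric function of their odds $\lambda_i/|\lambda_l|$, where $\lambda_i>0>\lambda_l$. At least $\tau^2n^2/8$ of these odds are at least $\theta$. Therefore

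$$(j+1)\rho_{j+1}\ge\theta(\tau^2n^2/8-j)\rho_j.$$

Put $j_1=m-\overline{r-k}$. Then $j_1\le3\epsilon n^2$ and $j_1-j_0\ge k\tau n/4$. For $j<j_1$ we get $\rho_{j+1}\ge(c/\epsilon)\rho_j$, and we may assume $c/\epsilon\ge1$. It follows that

$$\pi(a,\lambda')\le\max_{j\le j_0}\rho_j\le(\epsilon/c)^{k\tau n/4}\rho_{j_1}\le(\epsilon/c)^{k\tau n/4}\,3^{kn}\,\pi(a',\lambda').$$

The last inequality is obtained by setting to zero all Bernoulli variables that involve $a'$. Jensen's inequality gives $\int\Delta(a,\lambda')\,da\le K^{kn}\int\Delta(a',\lambda')\,da'$. So the probability in question is at most $2^n(K\epsilon^{\tau/4})^{kn}$.

Choosing $\epsilon$ small proves the first inequality in (8). The second follows on replacing $(E,Z)$ by $(E^c,-Z)$. $\square$

After decreasing $\tau$, we may thus assume in Model U that $Z\in\mathbb B_\tau$ except with probability $e^{-cN}$. From now on we work, in both models, on the event that a solution exists and lies in $\mathbb B_\tau$. A property holds *typically* if the part of this event on which it fails has probability exponentially small in $n$.

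**Proposition 3.4.** *For each $\zeta\in(0,1)$ there is $\nu$ such that $Z$ typically has the following property. The conditional law of $E$ given $Z$ is at most $(N+1)\mathbb P_{p,q}$, for some weights with $1/\nu\le p_e/q_e\le\nu$ at all but $\zeta N$ indices.*

*Proof.* In Model G the conditional law equals $\mathbb P_{p,q}$ with the weights (6). We have $\sum(d_e^2+X_e^2+S_e^2)\le Kn$. Hence, for all but $\zeta N$ indices, $d_e$ is defined and $d_e,|X_e|,|S_e|\le K/\sqrt{\zeta n}$. For these indices, integrating over a piece of segment of length $\tau/\sqrt n$ bounds $p_e/\sqrt n$ and $q_e/\sqrt n$ below in terms of $\tau$ and $\zeta$. Both are bounded above by (7).

In Model U the conditional law is $\mathbb P_{tI,I}$ conditioned on $|E|=m$, for any $t>0$. Under $\mathbb P_{tI,I}$, the size $|E|$ is distributed as a sum of independent Bernoulli variables, with mean

$$\overline r+\sum_{\lambda_i>0>\lambda_j}\frac{t\lambda_i}{t\lambda_i+|\lambda_j|}.$$

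Choose $t$ so that this mean is $m$. By Lemma 3.2(i), the ratios $\lambda_i/|\lambda_j|$ are bounded above and away from zero for all but $cn^2/2$ pairs, with $c$ as in (8). So (8) forces $1/K\le t\le K$. An integer mean of such a sum is a mode [6]. Hence $\mathbb P_{tI,I}(|E|=m)\ge1/(N+1)$. $\square$

### 3.3 Delocalization of the eigenspaces

Let $Q_\pm=Q_\pm(Z)$ project onto the span of the eigenvectors with $\pm\lambda_i\ge\tau/2$. On $\mathbb B_\tau$, both projectors have rank at least $\tau n/2$. The next proof uses nets of sparse vectors as in [23], and a tensorization of $\ell_1$ bounds as in [14].

**Lemma 3.5.** *There is $c_0>0$ such that typically $W_{ee}\ge c_0$ for all $e$, and*

$$\sum_e|H_e|\ge c_0\sqrt N\,\|H\|\qquad\text{for all }H\in\mathcal S^n\text{ with }Q_-H=0.\tag{9}$$

*Proof.* We first claim that, for a fixed unit vector $x$ and $0<\delta<1/8$,

$$\mathbb P(\|Q_\pm x\|\le2\delta)\le K^n\delta^{\tau n/4}.\tag{10}$$

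In Model G we restrict here to the typical event that both noise matrices, $Z_+-\bar X$ and $Z_--\bar S$, have spectral norm at most $3/\tau$.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^n$. For a projector $P$ of rank $j$, we have $\mathbb P(\|P\omega\|\le\delta)\le K^n\delta^j$. This proves (10) in Model U, where the law of $Z$ is orthogonally invariant.

In Model G, fix the staircases and $t$. Put

$$w=\tfrac32x+\tfrac12\omega,\qquad O_w=I-2ww^{\rm T}/\|w\|^2,\qquad O=O_wO_x,\qquad Z^\omega=OZO^{\rm T}.$$

Then $1\le\|w\|\le2$, and $Z^\omega=Z$ when $\omega=-x$. We show that

$$\varrho(Z,t)\le K^n\,\mathbb E_\omega\varrho(Z^\omega,t).\tag{11}$$

The matrices $Z^\omega_\pm-Z_\pm$ have rank at most four and spectral norm at most one. By the bound on the noise, the Gaussian factor in (5) changes by a factor of at most $K^n$.

For the determinant, let $\mathcal O_wH=O_wHO_w$ and $W'=W(O_xZO_x)$. Up to a fixed sign,

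$$\det J_E(Z^\omega)=\det(\mathcal O_wW'-P_{E^c}\mathcal O_w).$$

The operator $\mathcal O_w-I$ has rank $n-1$, and its entries are quartic forms in $w$ divided by $\|w\|^4$. So the last matrix is a constant matrix plus one of rank at most $2n$ with entries of this form. Expansion in minors shows that $\phi(\omega)=\|w\|^{8n}\det J_E(Z^\omega)$ is a polynomial of degree at most $8n$.

Such polynomials form a rotation invariant space of functions on the sphere, of dimension at most $2^{9n}$. Its reproducing kernel is constant on the diagonal, so $\max|\phi|^2\le2^{9n}\mathbb E\phi^2$. Hence $\max|\phi|\le2^{9n}\mathbb E|\phi|$, and (11) follows.

Integrate (11) over the event in (10), and change variables to $Z'=Z^\omega$. This bounds the probability by

$$K^n\sup_{Z'\in\mathbb B_\tau}\mathbb P_\omega\big(\|Q_\pm(Z')Ox\|\le2\delta\big).$$

The vector $Ox$ is a multiple of $x$ plus $(\langle w,x\rangle/\|w\|^2)\,\omega$, and the last coefficient is at least $1/4$. Projecting onto $\operatorname{range}Q_\pm(Z')\cap x^\perp$ proves (10).

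The unit vectors with at most $\delta n$ nonzero entries have a $\delta$-net of size at most $2^n(3/\delta)^{\delta n}\le K^n$. For a small fixed $\delta$, we therefore typically have

$$\|Q_\pm x\|\ge\delta\|x\|\quad\text{whenever $x$ has at most $\delta n$ nonzero entries.}\tag{12}$$

By (2), $\langle H,WH\rangle\ge(\tau/4)\|Q_+H\|^2$. Applying (12) to the columns of $A_e$ gives $W_{ee}\ge\tau\delta^2/4$.

Let $z$ be a unit vector in $\ker Q_-$, and let $x$ keep its $\lfloor\delta n\rfloor$ largest entries in modulus. Then $\delta\|x\|\le\|Q_-x\|\le\|z-x\|$, so $\|z-x\|\ge\delta/2$. Since $\|z-x\|^2\le(\sum|z_i|)^2/\lfloor\delta n\rfloor$, we get $\sum|z_i|\ge c\sqrt n$.

Now let $Q_-H=0$. Use this bound on the columns of $H$, then Minkowski's inequality, and then the bound on the rows:

$$\sum_{i,j}|H_{ij}|\ge c\sqrt n\sum_j\Big(\sum_iH_{ij}^2\Big)^{1/2}\ge c\sqrt n\Big(\sum_i\Big(\sum_j|H_{ij}|\Big)^2\Big)^{1/2}\ge c^2n\|H\|.$$

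By Assumption 1, the left side is at most $\tau^{-1/2}\sum_e|H_e|+\sqrt n\|H\|$. This proves (9). $\square$

## 4 Uniform Constraint Nondegeneracy

For a subspace $V\subset\mathbb R^n$, let $\mathcal S(V)$ be the space of symmetric matrices with range in $V$. Dual nondegeneracy says that $P_E$ is injective on $\mathcal S(\ker S)$. We need a quantitative version that tolerates small eigenvalues and marginal indices.

### 4.1 Directions of small nuclear norm

**Proposition 4.1.** *There is $\eta\in(0,1)$ such that typically $\sum_{e\in E}|H_e|\ge\eta\sqrt N$ for every $H$ with $\|H\|=1$, $Q_-H=0$ and $\|H\|_*\le\eta\sqrt n$.*

*Proof.* Let $\mathcal H$ be the deterministic set of matrices with $\|H\|=1$, $\|H\|_*\le\eta\sqrt n$ and $\sum|H_e|\ge c_0\sqrt N$. By (9), it suffices to treat $\mathcal H$.

For $H\in\mathcal H$, the set $T=\{e:|H_e|\ge c_0/(2\sqrt N)\}$ has at least $c_0^2N/4$ elements, by the Cauchy-Schwarz inequality. Condition on a typical $Z$. Apply Proposition 3.4 with $\zeta=c_0^3/48$, and Lemma 2.1(iii) with $\beta=c_0$. We obtain $c_1>0$, independent of $\eta$, such that $|E\cap T|\ge c_1N$ except with probability $(N+1)e^{-c_1N}$. In that case $\sum_{e\in E}|H_e|\ge2\rho\sqrt N$, where $\rho=c_0c_1/4$.

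For a standard Gaussian $G\in\mathcal S^n$,

$$\mathbb E\sup_{H\in\mathcal H}\langle G,H\rangle\le\eta\sqrt n\,\mathbb E\|G\|_2\le K\eta n.$$

By Sudakov's inequality [27], $\mathcal H$ contains a $\rho$-net of size at most $\exp(K\eta^2N/\rho^2)$. Choose $\eta\le\rho$ so small that this size is at most $e^{c_1N/2}$, and take a union bound over the net. Passing from the net to $\mathcal H$ loses at most $\rho\sqrt N$. $\square$

### 4.2 Directions of large nuclear norm

Let $V_-=\operatorname{range}Q_-$. For orthogonal subspaces $V_1,V_2$ of $\mathbb R^n$, put

$$V_1\odot V_2=\operatorname{span}\{xy^{\rm T}+yx^{\rm T}:x\in V_1,\ y\in V_2\}.$$

This space is naturally isometric to $V_1\otimes V_2$. In the next lemma, $V_1$ may depend on $E$.

**Lemma 4.2.** *For each $\alpha\in(0,1)$ there is $\beta\in(0,1)$ such that typically the following holds. If $V_1$ has dimension at least $\alpha n$ and lies in the span of the eigenvectors with $\lambda_i\ge\alpha$, then*

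$$\operatorname{tr}(P_{V_1\odot V_-}L_E)\ge\beta N.$$

*Proof.* Condition on a typical $Z$, and apply Proposition 3.4 with $\zeta=\alpha\tau/4$. The space $V_1\odot V_-$ has dimension at least $\alpha\tau N/2$, and $\langle H,WH\rangle\ge(\alpha/2)\|H\|^2$ on it. Lemma 2.1(ii) gives $\beta>0$ such that $\operatorname{tr}(P_{V_1\odot V_-}L(p,q))\ge2\beta N$ for all such $V_1$.

Compress an operator $L$ to $\operatorname{range}X\odot V_-$, and let $\Sigma(L)$ be its partial trace over $V_-$. Then

$$\operatorname{tr}(P_{V_1\odot V_-}L)=\langle P_{V_1},\Sigma(L)\rangle,\qquad\|\Sigma(L)\|\le\|L\|_*.$$

A martingale in a Hilbert space, with $N$ increments of norm at most $2$, moves a distance $t$ or more with probability at most $2e^{-t^2/(8N)}$ [20, Theorem 3.5]. By Lemma 2.1(i),

$$\|\Sigma(L_E)-\Sigma(L(p,q))\|\le\beta N/\sqrt n$$

except with conditional probability $2(N+1)e^{-\beta^2n/16}$. Since $\|P_{V_1}\|\le\sqrt n$, the result follows. $\square$

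The next lemma is purely geometric. Given an index set $F$, a subspace $V$ and $H\in\mathcal S(V)$, we define a linear map on the matrices $B=P_{V^\perp}BP_V$ by

$$\Lambda_H(B)=\text{the component of }P_F(BH+HB^{\rm T})\text{ orthogonal to }P_F\mathcal S(V).$$

It measures the first-order change of $P_FH$ under a rotation of $V$ that cannot be undone inside $\mathcal S(V)$.

**Lemma 4.3.** *Let $\eta,\xi,s\in(0,1)$, $a>0$ and $k=\lceil\xi N\rceil$. There is $\epsilon>0$, independent of $n$, with the following property. For every $F$ and $r$, the $r$-dimensional subspaces $V$ that satisfy all of (a)–(c) have Haar measure at most $e^{-aN}$.*

*(a) $\|P_FH\|\ge s\|H\|$ on a subspace of $\mathcal S(V)$ of codimension at most $k$.*

*(b) For every $H\in\mathcal S(V)$ with $\|H\|\le1$ and $\|H\|_*\ge\eta\sqrt n/2$, at least $2k$ singular values of $\Lambda_H$ are at least $s/\sqrt n$.*

*(c) Some $H\in\mathcal S(V)$ has $\|H\|=1$, $\|H\|_*\ge\eta\sqrt n$ and $\|P_FH\|\le\epsilon$.*

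*Proof.* Let $\epsilon=\delta^2$ with $\delta$ small. Among the subspaces in question, choose a maximal $\delta$-separated family for the distance $\|P_V-P_{V'}\|_2$.

Let $V_0$ belong to this family. Let $V$ be within distance $\delta$ of $V_0$ and satisfy (c) with the matrix $H$. We can write $V=(I+B)V_0$, where $B=P_{V_0^\perp}BP_{V_0}$ and $\|B\|_2\le2\delta$. With $H_0=P_{V_0}HP_{V_0}$,

$$H=H_0+BH_0+H_0B^{\rm T}+BH_0B^{\rm T}.$$

Consequently $\|H-H_0\|\le6\delta$, $\|P_FH_0\|\le7\delta$ and $\|\Lambda_{H_0}(B)\|\le5\delta^2$, where $\Lambda$ is formed at $V_0$.

Consider the span of the right singular vectors of $P_F|_{\mathcal S(V_0)}$ with singular values below $s$, including the kernel. By (a), its dimension is at most $k$, and $H_0$ is within $7\delta/s$ of it. Take a $\delta$-net of its unit ball with at most $(3/\delta)^k$ points. Some net point $H_1$ has $\|H_1-H_0\|\le8\delta/s$. For small $\delta$ it follows that

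$$\|H_1\|_*\ge\eta\sqrt n/2,\qquad\|\Lambda_{H_1}(B)\|\le37\delta^2/s.$$

By (b) at $V_0$, the projection of $B$ onto a $2k$-dimensional space, determined by $V_0$ and $H_1$, has norm at most $37\delta^2\sqrt n/s^2$.

Give $B$ independent centered Gaussian coordinates of standard deviation $\delta/(8\sqrt n)$. The matrices $B$ just described have Gaussian measure at most

$$(3/\delta)^k\big(K\delta/(s^2\sqrt\xi)\big)^{2k}\le\big(K\delta/(s^4\xi)\big)^k,$$

whereas the set $\{\|B\|_2<\delta/2\}$ has Gaussian measure at least $1/2$. In this chart the Haar density is proportional to $\det(I+B^{\rm T}B)^{-n/2}$. On $\{\|B\|_2\le2\delta\}$, both densities vary by a factor of at most $K^N$.

So the Haar measure of our subspaces near $V_0$ is at most $K^N(K\delta/(s^4\xi))^k$ times that of $\{\|B\|_2<\delta/2\}$. The latter sets are disjoint as $V_0$ varies. Sum over $V_0$ and take $\delta$ small. $\square$

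**Theorem 4.4.** *There are $\theta,c>0$ such that typically the following holds. Let $T_0$ be the set of $\theta$-marginal indices. Let $V$ and $V'$ be spanned by the eigenvectors of $Z$ with $\lambda_i\ge-\theta$ and with $\lambda_i\le\theta$, respectively. Then*

$$\sum_{e\in E\setminus T_0}|H_e|\ge c\sqrt N\|H\|\ \text{ on }\mathcal S(V),\qquad\sum_{e\in E^c\setminus T_0}|H_e|\ge c\sqrt N\|H\|\ \text{ on }\mathcal S(V').\tag{13}$$

*Proof.* Both classes of models are preserved by exchanging $X$ and $S$. So it suffices to prove the first inequality. We choose the constants in the following order.

1. Take $\eta$ from Proposition 4.1.
2. By Lemma 3.2, take $\alpha\le\eta^2/32$ such that typically at most $\eta^2n/32$ eigenvalues lie in $[-\alpha,\alpha]$.
3. Take $\beta$ from Lemma 4.2. Put $k=\lceil\beta N/10\rceil$ and $\zeta=\min\{\beta/100,\eta^2/4\}$.
4. Take $\theta<\min\{\alpha,\tau/2\}$ from Lemma 3.2 for this $\zeta$.

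Let $\mathcal U=\mathcal S(\operatorname{range}X)$. Its codimension in $\mathcal S(V)$ is at most $\zeta n^2\le2\zeta N$. Let $F\subset E$ be any set with $|E\setminus F|\le2\zeta N$. We verify conditions (a) and (b) of Lemma 4.3 for some $s=s(\tau)$.

*Condition (a).* On $\mathcal U$ we have $J_E=P_E$. By Lemma 3.2(ii), $\|P_EH\|\ge\theta\|H\|$ on a subspace of $\mathcal U$ of codimension at most $\zeta N$. Impose also $P_{E\setminus F}H=0$. The total codimension in $\mathcal S(V)$ is at most $5\zeta N\le k$.

*Condition (b).* Let $H$ be as in (b). At least $\eta^2n/16$ of its eigenvalues have modulus at least $\eta/(4\sqrt n)$. Intersect the span of their eigenvectors with the span of the eigenvectors of $Z$ with $\lambda_i\ge\alpha$. The resulting space $V_1$ has dimension at least $\alpha n$.

On $\operatorname{range}X\odot\operatorname{range}S$, the operator $\Theta=W(I-W)^{-1}$ is well defined. By (2) it equals $X\otimes S^{-1}$, with inverses taken on ranges. Hence

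$$\mathcal R:=\Theta^{-1/2}(V_1\odot V_-)=(X^{-1/2}V_1)\odot V_-,$$

and Lemma 4.2 applies to $\mathcal R$. Since $0\preceq L_E\preceq I$, there is a subspace of $\mathcal R$ of dimension at least $\beta N/2$ on which $\|L_EY\|\ge(\beta/2)\|Y\|$.

For $Y\in\mathcal R$, put $Y'=\Theta^{1/2}Y$, so that $\|Y'\|\le\sqrt{2/\tau}\,\|Y\|$. For every $U\in\mathcal U$,

$$J_E(Y'+U)=P_E(Y'+U)-(P_E-P_{E^c})\Xi Y,\qquad\Xi(Y'+U)=WY.$$

Applying $\Xi J_E^{-1}$ gives $L_EY=\Xi J_E^{-1}P_E(Y'+U)$. In particular, if $\Phi(Y)$ is the component of $P_EY'$ orthogonal to $P_E\mathcal U$, then

$$L_EY=\Xi J_E^{-1}\Phi(Y).\tag{14}$$

We impose two sets of linear conditions on $Y$. First, $\Phi(Y)$ must be orthogonal to the right singular vectors of $J_E^{-1}$ with singular values above $1/\theta$. Second, it must be orthogonal to $P_F\mathcal S(V)+\operatorname{range}P_{E\setminus F}$, a space that contains $P_E\mathcal U$ with codimension at most $4\zeta N$. These are at most $5\zeta N$ conditions. They leave a subspace of dimension at least $\beta N/2-5\zeta N\ge2k$.

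On this subspace, $\Phi(Y)$ is the component of $P_FY'$ orthogonal to $P_F\mathcal S(V)$. By (14),

$$\|\Phi(Y)\|\ge\theta\|L_EY\|\ge c\|Y'\|.$$

Put $B=Q_-Y'H^\dagger$, where $H^\dagger$ is the pseudo-inverse. Since $Y'\in V_1\odot V_-$ and $V_-\perp V$, we have

$$B=P_{V^\perp}BP_V,\qquad BH+HB^{\rm T}=Y',\qquad\|B\|\le4\sqrt n\,\|Y'\|/\eta.$$

Thus $\|\Lambda_H(B)\|=\|\Phi(Y)\|\ge c\|B\|/\sqrt n$ on a space of dimension at least $2k$. This is (b).

*Conclusion.* Under $\mu$, the span of the top $r$ eigenvectors is Haar distributed for each fixed $r$. Apply Lemma 4.3, with $a$ large enough to absorb the factor $K^N$ in (4) and a union bound over $E$, $F$ and $r$. We obtain $\epsilon>0$ such that, typically, (c) fails for every $F\subset E$ with $|E\setminus F|\le2\zeta N$.

Let $H\in\mathcal S(V)$ with $\|H\|=1$. If $\|H\|_*\le\eta\sqrt n$, Proposition 4.1 gives

$$\sum_{e\in E\setminus T_0}|H_e|\ge\eta\sqrt N-\sqrt{|T_0|}\ge\eta\sqrt N/2.$$

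Otherwise take $F=\{e\in E\setminus T_0:|H_e|\le(\zeta N)^{-1/2}\}$. Then $|E\setminus F|\le2\zeta N$, and

$$\epsilon^2\le\|P_FH\|^2\le(\zeta N)^{-1/2}\sum_{e\in F}|H_e|.\qquad\square$$

## 5 The Error Bound and Convergence Analysis

We can now prove the main result.

**Theorem 5.1.** *Let Assumption 1 hold. There are $\kappa\ge1$, $c>0$ and $n_0$, depending only on $\tau$, such that the following is true for $n\ge n_0$. For a solution $Z$, consider the bound*

$$\|Z'-Z\|\le\kappa\max\{1,\|Z'\|_2\}\,\|R(Z')\|\qquad\text{for all }Z'\in\mathcal S^n.\tag{15}$$

*(i) In Model U, (15) holds with probability at least $1-e^{-cn}$.*

*(ii) In Model G, the probability that there is a solution in $\mathbb B_\tau$ for which (15) fails is at most $e^{-cn}$.*

*Proof.* By Lemma 3.3 and Theorem 4.4, it suffices to deduce (15) from (13). Put $X'=Z'_+$, $S'=Z'_-$, $R=R(Z')$, $d=\|Z'-Z\|$ and $\ell=\max\{1,\|Z'\|_2\}$. Then $d\le2\ell\sqrt n$.

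The pair $(X'-R,S'+R)$ lies on the graph of $\partial f$. So $\dot X=X'-R-X$ and $\dot S=S'+R-S$ satisfy $\dot X_e\dot S_e\ge0$ for all $e$. Expanding their inner product gives

$$\sum_e\dot X_e\dot S_e+\langle X',S\rangle+\langle X,S'\rangle+\|R\|^2=\langle Z'-Z,R\rangle\le d\|R\|.\tag{16}$$

Every term on the left is nonnegative.

If $e\in E\setminus T_0$ and $\dot X_e\ne0$, then $|\dot S_e|\ge\theta/\sqrt n$. Therefore

$$\sum_{e\in E\setminus T_0}|\dot X_e|\le\sqrt n\,d\|R\|/\theta\le K\ell\sqrt N\|R\|.$$

Let $P=P_V$. Since $S\succeq\theta(I-P)$ and $X'^2\preceq\ell X'$,

$$\|X'-PX'P\|^2\le2\|X'(I-P)\|^2\le2\ell\langle X',S\rangle/\theta\le K\ell d\|R\|.$$

Apply (13) to the matrix $PX'P-X=\dot X+R-(X'-PX'P)$, which lies in $\mathcal S(V)$. The last two estimates yield

$$\|X'-X\|\le K\big(\ell\|R\|+\sqrt{\ell d\|R\|}\big).$$

The second half of (13) gives the same bound for $\|S'-S\|$. Adding the two bounds and solving for $d$ proves (15). $\square$

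### 5.1 The boundary point method

The iteration $Z\mapsto Z-R(Z)$ is Douglas-Rachford splitting for (1). For $(P)$, it is the boundary point method of [21] with unit penalty. We add a projection onto $\mathbb B$, which uses the eigenvalue decomposition that the method computes anyway.

**Algorithm 1. Clipped Boundary Point Algorithm**

**Step 0.** Set $Z^0=0$.

**Step 1.** For $k=0,1,2,\dots$

Step 1.1. Compute the eigenvalue decomposition of $Z^k-R(Z^k)$.

Step 1.2. Clip the eigenvalues to $[-1,1]$ to obtain $Z^{k+1}$, and form $Z^{k+1}_+$ and $Z^{k+1}_-$.

**Theorem 5.2.** *Let $Z\in\mathbb B$ be a solution that satisfies (15). Then*

$$\|Z^k_+-X\|^2+\|Z^k_--S\|^2\le(1-\kappa^{-2})^k\big(\|X\|^2+\|S\|^2\big)\qquad\text{for all }k\ge0.$$

*In particular, in Model U, with probability at least $1-e^{-cn}$, Algorithm 1 reaches every relative accuracy $\varepsilon\in(0,1)$ within $\lceil2\kappa^2\log(1/\varepsilon)\rceil$ iterations.*

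*Proof.* By (16), $\langle Z^k-Z,R(Z^k)\rangle\ge\|R(Z^k)\|^2$. Projection onto $\mathbb B$ does not increase the distance to $Z$. Since $Z^k\in\mathbb B$, (15) gives

$$\|Z^{k+1}-Z\|^2\le\|Z^k-Z\|^2-\|R(Z^k)\|^2\le(1-\kappa^{-2})\|Z^k-Z\|^2.$$

Finally, $\|Z^k_+-X\|^2+\|Z^k_--S\|^2\le\|Z^k-Z\|^2$, with equality at $k=0$. $\square$

Counting an eigenvalue decomposition as $O(n^3)$ operations, the total cost for $(P)$ is $O(n^3\log(1/\varepsilon))$, with $O(n^2)$ storage. The same count applies to the three examples of Section 2.1 whenever Theorem 5.2 does.

**Remark 2.** Without clipping, use $\|Z^k\|_2\le1+\|Z^k-Z\|$ in (15). The distance to $Z$ is then at most one after $\lceil4\kappa^2n\rceil$ steps. From there on, its square contracts by the factor $1-1/(4\kappa^2)$ at each step.

### 5.2 Conditioning in the NCGAL method

For $(P)$, an exact augmented Lagrangian step with penalty $\sigma$ finds $y^{k+1}$ such that

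$$X^{k+1}=\big(X^k-\sigma(\mathcal A^*y^{k+1}-C)\big)_+$$

satisfies $\mathcal A(X^{k+1})=b$. The NCGAL method solves this equation by a semismooth Newton method. At the solution, the matrix to which it applies conjugate gradients is $M=\sigma\mathcal AW(X-\sigma S)\mathcal A^*$. The bound on its condition number in [28, Section 5.1] deteriorates as the smallest positive eigenvalue of $X$ tends to zero. The following bound does not.

**Proposition 5.3.** *Let $\mathcal A(X)=(X_e)_{e\in E}$, and let $(P)$ have a nonsingular solution $Z\in\mathbb B$ that satisfies (15).*

*(i) If $\|X^k-X\|\le\sigma/(2\kappa)$, then an exact step satisfies*

$$\|X^{k+1}-X\|\le2\kappa(4\kappa^2+\sigma^2)^{-1/2}\|X^k-X\|.$$

*(ii) For $\sigma\ge1$, we have $\kappa^{-2}I\preceq M\preceq\sigma I$.*

*Proof.* Here $R(Z')=P_EZ'_+-P_{E^c}Z'_--D$.

(i) Put $G=(X^k-X^{k+1})/\sigma$ and $S'=\mathcal A^*y^{k+1}-C-G$. Then $(X^{k+1},S')$ is a KKT pair for the cost $C+G$. So $Z'=X^{k+1}-S'$ satisfies $\|R(Z')\|\le\|G\|$. The step is a proximal point step [22], and hence

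$$\|X^{k+1}-X\|^2+\sigma^2\|G\|^2\le\|X^k-X\|^2.$$

Thus $\|G\|\le1/(2\kappa)$. By (15), $\|Z'-Z\|\le\kappa(1+\|Z'-Z\|)\|G\|$, so $\|X^{k+1}-X\|\le\|Z'-Z\|\le2\kappa\|G\|$. Substituting this in the last display proves (i).

(ii) Differentiating (15) at $Z$ gives $\|J_EH\|\ge\|H\|/\kappa$. For $H=P_EH$ we have $J_EH=(P_E-P_{E^c})WH$. Hence

$$\langle H,WH\rangle\ge\|WH\|^2\ge\kappa^{-2}\|H\|^2.$$

By (2), $W\preceq\sigma W(X-\sigma S)\preceq\sigma I$. Since $\mathcal A^*$ is an isometry onto the range of $P_E$, (ii) follows. $\square$

## 6 Conclusion and future work

We have shown that, in the uniform model, all but an exponentially small fraction of SDPs with proportionally many sparse orthonormal constraints are well conditioned, uniformly in their size. On these problems, each digit of accuracy costs a bounded number of eigenvalue decompositions. The same holds for the smoothed problems of Model G whose solutions lie in $\mathbb B_\tau$, apart from an exponentially unlikely event.

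Several questions remain. Our constant $\kappa$ depends very poorly on $\tau$, so it does not predict actual iteration counts. In Model G we have no general lower bound on the probability that the solution lies in $\mathbb B_\tau$. The results do not cover the nonorthogonal constraints of the test problems in [18], or the unperturbed Lovász theta problem. Finally, Proposition 5.3 bounds the outer rate and the limiting Newton matrix of NCGAL, but not its total number of Newton steps.

## References

[1] F. Alizadeh, J.-P. A. Haeberly and M. L. Overton, *Complementarity and nondegeneracy in semidefinite programming*, Math. Program., 77 (1997).

[2] D. Amelunxen and P. Bürgisser, *Intrinsic volumes of symmetric cones*, arXiv:1205.1863.

[3] D. Amelunxen and P. Bürgisser, *Probabilistic analysis of the Grassmann condition number*, Found. Comput. Math., 15 (2015).

[4] A. I. Bufetov, Y. Qiu and A. Shamov, *Kernels of conditional determinantal measures and the Lyons-Peres completeness conjecture*, J. Eur. Math. Soc., 23 (2021).

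[5] Z. X. Chan and D. F. Sun, *Constraint nondegeneracy, strong regularity, and nonsingularity in semidefinite programming*, SIAM J. Optim., 19 (2008).

[6] J. N. Darroch, *On the distribution of the number of successes in independent trials*, Ann. Math. Statist., 35 (1964).

[7] M. Dereziński and M. W. Mahoney, *Determinantal point processes in randomized numerical linear algebra*, Notices Amer. Math. Soc., 68 (2021).

[8] L. Ding, H. Lu and J. Yang, *On the local linear convergence of operator splitting methods for conic programming*, arXiv:2608.16054.

[9] L. Ding and M. Udell, *On the simplicity and conditioning of low rank semidefinite programs*, arXiv:2002.10673.

[10] H. Esfandiari and M. Hajiaghayi, *Optimal rank and stability of random semidefinite programs*, arXiv:2612.48601.

[11] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

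[12] D. Han, D. F. Sun and L. Zhang, *Linear rate convergence of the alternating direction method of multipliers for convex composite quadratic and semi-definite programming*, arXiv:1508.02134.

[13] B. Huang, S. Jiang, Z. Song, R. Tao and R. Zhang, *Solving SDP faster: a robust IPM framework and efficient implementation*, FOCS, 2022.

[14] P. Indyk and S. Szarek, *Almost-Euclidean subspaces of $\ell_1^N$ via tensor products: a simple approach to randomness reduction*, APPROX-RANDOM, 2010.

[15] X. Jiang, *Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming*, arXiv:2607.08035.

[16] S. Kang, X. Jiang and H. Yang, *Local linear convergence of the alternating direction method of multipliers for semidefinite programming under strict complementarity*, arXiv:2503.20142.

[17] R. Lyons, *Determinantal probability measures*, Publ. Math. IHÉS, 98 (2003).

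[18] J. Malick, J. Povh, F. Rendl and A. Wiegele, *Regularization methods for semidefinite programming*, SIAM J. Optim., 20 (2009).

[19] G. Pataki, *On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues*, Math. Oper. Res., 23 (1998).

[20] I. Pinelis, *Optimum bounds for the distributions of martingales in Banach spaces*, Ann. Probab., 22 (1994).

[21] J. Povh, F. Rendl and A. Wiegele, *A boundary point method to solve semidefinite programs*, Computing, 78 (2006).

[22] R. T. Rockafellar, *Augmented Lagrangians and applications of the proximal point algorithm in convex programming*, Math. Oper. Res., 1 (1976).

[23] M. Rudelson and R. Vershynin, *The Littlewood-Offord problem and invertibility of random matrices*, Adv. Math., 218 (2008).

[24] Z. Song and R. Zhang, *Semidefinite programming faster than $n^{3.5}$*, arXiv:2612.33657.

[25] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004).

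[26] T. Tang and L.-H. Lim, *Semidefinite programming is almost always polynomial time*, arXiv:2612.27844.

[27] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[28] X.-Y. Zhao, D. F. Sun and K.-C. Toh, *A Newton-CG augmented Lagrangian method for semidefinite programming*, SIAM J. Optim., 20 (2010). Section and table numbers refer to the preprint of March 12, 2008.
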